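\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}
\title{A Chernoff--Savage theorem for weighted composite $L^p$-quantile regression, $1<p<2$, with high-dimensional Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Composite $L^p$-quantile regression (CLpQR) can be far more efficient than least squares, but with equal weights it can also be less efficient. For each $1<p<2$ we give explicit weights, depending on $p$ alone, that remove the loss as the number of levels grows, even in high dimensions. Let the design be Gaussian and independent of the errors, and let the ratio of dimension to sample size be bounded by a constant less than one. Then, for an arbitrary error vector, the estimation error of weighted CLpQR is at most that of least squares, up to a term negligible relative to the noise level. The same holds under any convex constraint that meets a Gaussian width condition and lies within a constant multiple of the noise level from the true parameter. This covers Lasso constraints with more variables than observations. Without constraints, for dimension proportional to sample size, the gain is strict for all i.i.d.\ non-normal errors of finite variance. In fixed dimension the limiting relative efficiency is at least one, and up to scale no other weights have this property. For $p\ge2$ only least squares itself has it. The proofs rest on a sharp inequality for the harmonic mean of the curvature of the composite loss, which we obtain by constructing a superharmonic majorant on a sector.

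{\bf MSC2020 subject classifications.} Primary 62J05, 62J07; Secondary 62G20, 31A05.
\end{quote}

\section{Introduction}
A replacement for least squares is judged by what it gains under favourable errors and by what it loses under unfavourable ones. Zou and Yuan (2008)\cite{ZY} recommended composite quantile regression (CQR) on the strength of a universal lower bound for its relative efficiency. With many equally weighted levels, CQR has the efficiency of the Wilcoxon procedure, whose worst case $0.864$ was found by Hodges and Lehmann (1956)\cite{HL}. Chernoff and Savage (1958)\cite{CS} showed that rank procedures with normal scores lose nothing at all, and their bound carries over to the rank regression of Jaeckel (1972)\cite{Ja}. Another line of work fits the weights or the score to the error law; see Bradic et al.\ (2011)\cite{BFW}, Zhao and Xiao (2014)\cite{ZX}, Feng et al.\ (2024)\cite{FKXS} and Tu et al.\ (2026)\cite{Tu}.

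The check loss behind CQR is not differentiable. The $L^p$-quantile loss, studied by Chen (1996)\cite{Ch} and Daouia et al.\ (2019)\cite{DGS}, is differentiable for $p>1$. Lin and Mou (2025)\cite{LM} used it to build composite $L^p$-quantile regression (CLpQR), with high-dimensional data in mind. They derived its efficiency in fixed dimension and gave examples in which it beats both CQR and least squares. They gave no bound that holds for all error laws.

Such a bound in fixed dimension would still leave the high-dimensional question open. When the dimension $m$ is proportional to the sample size $T$, classical efficiency no longer predicts the risk; see El Karoui et al.\ (2013)\cite{EK}, Donoho and Montanari (2016)\cite{DM} and Thrampoulidis et al.\ (2018)\cite{TAH}. For example, least squares beats median regression even under Laplace errors once $m/T$ exceeds about $0.3$ \cite{EK}. The optimal loss of Bean et al.\ (2013)\cite{Bean} depends on both the error density and $m/T$.

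In this paper we show that, for each $1<p<2$, one explicit choice of weights makes CLpQR with many levels safe in both regimes. Our main result, Theorem \ref{t4}, concerns Gaussian designs. It compares CLpQR with least squares for an arbitrary error vector, with or without a convex constraint, under a condition on the Gaussian width and position of the parameter set. Theorem \ref{t5} adds, in the unconstrained case, an observable error bound and a strict gain for non-normal errors. Theorems \ref{t2} and \ref{t3} give the fixed-dimensional bound and show that both the weights and the range of $p$ are forced.

The main step is Theorem \ref{t1}. Classical efficiency involves the arithmetic mean of the curvature of the loss, whereas our high-dimensional argument needs a lower bound on its harmonic mean. For normal scores the harmonic mean can be computed by one integration by parts, as in the proof of the Chernoff--Savage bound by Gastwirth and Wolff (1968)\cite{GW}. For $p>1$ every $L^p$-quantile depends on the whole distribution, and that computation is unavailable. We reduce the problem to an inequality for boundary values of an analytic function, and prove it by the method of superharmonic majorants of Pichorides (1972)\cite{Pi} and Burkholder (1984)\cite{Bu}. The analytic function is known from the theory of random means of stable processes; see Lamperti (1958)\cite{La} and James et al.\ (2008)\cite{JLP}. The passage to regression uses the Gaussian min-max theorem of Gordon (1985)\cite{Go} and Thrampoulidis et al.\ (2015)\cite{TOH}, with localized widths as in Chatterjee (2014)\cite{Cha}.

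Section 2 defines the estimator, states the inequality and treats fixed dimension. Section 3 gives the high-dimensional results. Section 4 contains the lemmas and proofs, and Section 5 concludes.

\section{Weighted CLpQR and asymptotic relative efficiency}
\subsection{The estimator and the main inequality}
We observe
\[
y_t=\mathbf{x}_t'\bb^*+\varepsilon_t,\qquad t=1,\dots,T,\qquad \bb^*\in\R^m .
\]
Unless stated otherwise, $1<p<2$ is fixed. Put $a=p-1$ and, for $0<\tau<1$,
\[
\eta_\tau(s)=|\tau-I(s<0)|\,|s|^p,\qquad \varphi_\tau=\eta_\tau'/p,\qquad
\psi_\tau(s)=\varphi_\tau'(s)=a|\tau-I(s<0)|\,|s|^{a-1},
\]
with $\psi_\tau(0)=\infty$ when $p<2$. For a square-integrable random variable $Y$ let
\[
R_\tau(Y)=\min_b E\eta_\tau(Y-b).
\]
The minimizer $q_Y(\tau)$ is the $\tau$th $L^p$-quantile of $Y$. We write $\|Y\|$ for the $L^2$ norm, $\sd(Y)$ for the standard deviation, and $Z$ for a standard normal variable. Our weights are
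\begin{equation}\label{w}
w(\tau)=\frac{\lambda(\tau)}{R_\tau(Z)},\qquad
\lambda(\tau)=\frac{\sin\pi a}{\pi a}\,\frac{1}{\tau^2+2\tau(1-\tau)\cos\pi a+(1-\tau)^2}.
\end{equation}
Let $\tau_k=k/(K+1)$ and let $\mathcal B\subset\R^m$ be closed and convex. The estimator is
\begin{equation}\label{est}
(\hat b_1,\dots,\hat b_K,\hat\bb)\in\mathop{\arg\min}_{b_1,\dots,b_K\in\R,\ \bb\in\mathcal B}\
\sum_{k=1}^K w(\tau_k)\sum_{t=1}^T\eta_{\tau_k}(y_t-b_k-\mathbf{x}_t'\bb).
\end{equation}
The objective is convex and continuously differentiable. Equal weights and $\mathcal B=\R^m$ give the estimator of \cite{LM}.

Minimizing over the intercepts leads to the measures of dispersion
\[
N_K(Y)=\Big(\frac1{K+1}\sum_{k=1}^K w(\tau_k)R_{\tau_k}(Y)\Big)^{1/p},\qquad
N(Y)=\Big(\int_0^1 w(\tau)R_\tau(Y)\,d\tau\Big)^{1/p}.
\]
We apply $N_K$, $N$ and $\sd$ to a vector in $\R^T$ through its empirical law. Thus $\hat\bb$ minimizes $N_K$ of the residuals. The composite score and its derivative are
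\[
\Psi_Y(y)=\int_0^1w(\tau)\varphi_\tau(y-q_Y(\tau))\,d\tau,\qquad
\Psi_Y'(y)=\int_0^1w(\tau)\psi_\tau(y-q_Y(\tau))\,d\tau\in(0,\infty].
\]

\begin{theorem}\label{t1}
Let $1<p<2$ and let $Y$ be nonconstant with finite variance. Then
\begin{equation}\label{main}
E\,\frac1{\Psi_Y'(Y)}\le N(Y)^{2-p},\qquad \|\Psi_Y(Y)\|\le N(Y)^{p-1},\qquad N(Y)\le\sd(Y).
\end{equation}
All three are equalities when $Y$ is normal. The last is strict otherwise.
\end{theorem}

\begin{remark}
No density is assumed. The first inequality is the difficult one. At $p=1$, formula \eqref{w} is read with $\lambda\equiv1$. Then $1/w(\tau)$ is the normal density at its $\tau$th quantile, and $N$ is Jaeckel's dispersion with normal scores.
\end{remark}

\subsection{Asymptotic relative efficiency}
Suppose that $m$ and $K$ are fixed, $\mathcal B=\R^m$, and the errors are i.i.d.\ copies of $\varepsilon$. Inserting the weights in the asymptotic covariance formula of \cite[Theorem 2.1]{LM} gives $V_K\bC^{-1}$, where $\bC$ is the covariance matrix of the design and
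\[
V_K=\frac{E\big(\sum_k w(\tau_k)\varphi_{\tau_k}(\varepsilon-q_\varepsilon(\tau_k))\big)^2}
{\big(\sum_k w(\tau_k)E\psi_{\tau_k}(\varepsilon-q_\varepsilon(\tau_k))\big)^2}.
\]
The corresponding factor for least squares is $\sigma^2=\operatorname{Var}(\varepsilon)$.

\begin{theorem}\label{t2}
If $1<p<2$ and $0<\sigma^2<\infty$, then $\limsup_{K\to\infty}V_K\le N(\varepsilon)^2\le\sigma^2$. The second inequality is strict unless $\varepsilon$ is normal.
\end{theorem}

Now allow any $p>1$ and any nonzero, locally finite weight measure $\nu\ge0$ on $(0,1)$. Define $\Psi$ and $\Psi'$ as above, with $\nu(d\tau)$ in place of $w(\tau)d\tau$, and put
\[
\mathrm{ARE}(\nu,\varepsilon)=\sigma^2(E\Psi'(\varepsilon))^2/E\Psi(\varepsilon)^2.
\]
For Lebesgue measure this is the quantity $\mathrm{ARE}_{CLpQR}$ of \cite{LM}.

\begin{theorem}\label{t3}
(i) Suppose that at $\varepsilon=Z$ the integral defining $\Psi$ converges absolutely and $E\Psi(Z)^2<\infty$. Then $\mathrm{ARE}(\nu,Z)\le1$. Equality holds if and only if either $p<2$ and $\nu$ is a multiple of $w(\tau)d\tau$, or $p=2$ and $\nu$ is concentrated at $1/2$.

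(ii) For $p=2$ and Lebesgue measure $\nu$, the infimum of $\mathrm{ARE}(\nu,\varepsilon)$ over laws with $0<\sigma^2<\infty$ is $1/4$.
\end{theorem}

\section{High-dimensional CLpQR}
In this section $m$, $\bb^*$, $\bC$, $\mathcal B$ and the errors may all change with $T$. Write $\|\bd\|_{\bC}=(\bd'\bC\bd)^{1/2}$. Let $\hat\bb^{ls}$ be the least squares estimator over $\mathcal B$, fitted with an intercept.

\begin{assumption}\label{a1}
The $\mathbf{x}_t$ are i.i.d.\ normal with positive definite covariance matrix $\bC$. The vector $\be=(\varepsilon_1,\dots,\varepsilon_T)'$ is nonrandom, and $\sigma_T=\sd(\be)>0$.
\end{assumption}

Let $r_0=\min_{\bb\in\mathcal B}\|\bb-\bb^*\|_{\bC}$. For $r\ge r_0$ and $\mathbf h$ standard normal in $\R^m$, define the localized width
\[
\gamma(r)=T^{-1/2}E\max\{\mathbf h'\bC^{1/2}(\bb-\bb^*):\ \bb\in\mathcal B,\ \|\bb-\bb^*\|_{\bC}\le r\}.
\]

\begin{assumption}\label{a2}
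The set $\mathcal B$ is nonrandom. There are constants $L<\infty$ and $\rho\in(0,1)$ such that $r_0\le L\sigma_T$ and $\gamma(r)\le\rho\max\{r,N(\be)\}$ for all $r\ge r_0$.
\end{assumption}

\begin{remark}
The width condition holds for every $\mathcal B$ if $m\le\rho^2T$. It also allows $m>T$. Suppose that $\bC=\mathbf I$, $\bb^*$ has $s$ nonzero entries, and $\mathcal B$ is an $\ell_1$-ball about the origin of radius at most $\|\bb^*\|_1$. Then $2s\log(em/s)\le\rho^2T$ suffices, by the width bound of Chandrasekaran et al.\ (2012)\cite{CRPW}.
\end{remark}

\begin{theorem}\label{t4}
Let $1<p<2$, let Assumptions \ref{a1} and \ref{a2} hold, and let $K\to\infty$ at any rate as $T\to\infty$. With probability tending to one both estimators exist, and for all choices of the minimizers
\[
\|\hat\bb-\bb^*\|_{\bC}\le\|\hat\bb^{ls}-\bb^*\|_{\bC}+o_P(\sigma_T).
\]
\end{theorem}

\begin{remark}
The theorem holds along every sequence of problems, so the remainder is uniform for given $p$, $L$ and $\rho$. By conditioning, it applies to random errors that are independent of the design. They may be dependent, discrete, differently distributed or without moments. The statement is informative when the error of least squares is of order $\sigma_T$, as it is without constraints when $m$ is proportional to $T$.
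\end{remark}

\begin{theorem}\label{t5}
Let $1<p<2$, $\mathcal B=\R^m$, $m/T\to\kappa\in(0,1)$ and $K\to\infty$.

(i) Under Assumption \ref{a1}, with $\hat\be$ the vector of residuals $y_t-\mathbf x_t'\hat\bb$,
\[
\|\hat\bb-\bb^*\|_{\bC}\le\frac{\sqrt\kappa}{1-\kappa}\,N_K(\hat\be)+o_P(\sigma_T).
\]

(ii) Let the design be as in Assumption \ref{a1}. Let the errors be independent of it and i.i.d., with a fixed law of variance $\sigma^2\in(0,\infty)$. Then, with $Z$ independent of $\varepsilon$,
\[
\frac{\|\hat\bb-\bb^*\|_{\bC}}{\|\hat\bb^{ls}-\bb^*\|_{\bC}}\le N\big(\sqrt{1-\kappa}\,\varepsilon/\sigma+\sqrt\kappa\,Z\big)+o_P(1).
\]
The constant on the right is less than one unless $\varepsilon$ is normal.
\end{theorem}

The bound in (i) is computed from the minimized objective. It needs no estimate of a density or of a curvature.

\section{Proofs}
Let $Y$ be nonconstant and square-integrable. Put
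\[
A(u)=E(u-Y)_+^a,\qquad B(u)=E(Y-u)_+^a,\qquad S=A+B,\qquad G=A/S.
\]
The set $\mathcal I=\{0<G<1\}$ is the interior of the convex hull of the support of $Y$. The function $G$ is an increasing homeomorphism of $\mathcal I$ onto $(0,1)$. Its inverse is $q_Y$, because $E\varphi_\tau(Y-u)=S(u)(\tau-G(u))$. By Tonelli's theorem $A$ and $B$ are locally absolutely continuous, and
\begin{equation}\label{basic}
G'(u)=\frac{E\psi_{G(u)}(Y-u)}{S(u)}\ \text{ a.e.},\qquad
R_\tau(Y)=p\int_{\mathcal I}\min\{(1-\tau)A,\tau B\}\,du.
\end{equation}

Let $\HH$ be the open upper half-plane. We take powers on $\overline\HH$ with arguments in $[0,\pi]$. Define
\[
\Phi(z)=E(z-Y)^a,\qquad \omega(\tau)=\tau+e^{i\pi a}(1-\tau),\qquad
\mathcal S=\{s\omega(\tau):s>0,\ 0<\tau<1\}.
\]
Thus $\mathcal S$ is the sector $0<\arg\zeta<\pi a$, and $\lambda=\sin(\pi a)/(\pi a|\omega|^2)$. The function $\Phi$ maps $\HH$ analytically into $\mathcal S$ and is continuous on $\overline\HH$. On the real line,
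\[
\Phi=A+e^{i\pi a}B=S\,\omega(G)\ne0 .
\]
Since $|(z-y)^a-z^a|\le C|y|^a$, we have $\Phi(z)/z^a\to1$ uniformly as $|z|\to\infty$.

A subscript $0$ refers to the case $Y=Z$. Gaussian integration by parts gives
\[
E\psi_\tau(Z-q_Z(\tau))=E\,Z\varphi_\tau(Z-q_Z(\tau))=R_\tau(Z).
\]
Also $R_\tau(Z)\ge\min(\tau,1-\tau)E|Z|^p$. Hence
\begin{equation}\label{wfacts}
w(G_0)\,G_0'=\lambda(G_0)/S_0,\qquad w(\tau)\le C/\min(\tau,1-\tau).
\end{equation}

Three lemmas prepare the proof of Theorem \ref{t1}.

\begin{lemma}\label{l1}
Let $k(u,y)=\lambda(G(u))\,\psi_{G(u)}(y-u)/S(u)$. Then $\int_{\mathcal I}k(u,y)\,du=1$ for every $y$ in the support of $Y$. Moreover $\Psi_Z'\equiv1$ and $\int_0^1\lambda=1$.
\end{lemma}

\noindent Proof. Considering $u>y$ and $u<y$ separately gives
\begin{equation}\label{k}
k(u,y)=-\frac1\pi\im\frac{(u-y)^{a-1}}{\Phi(u)}.
\end{equation}
The function $(z-y)^{a-1}/\Phi(z)$ is analytic in $\HH$ and is continuous up to the boundary, apart from an integrable singularity at $y$. At infinity it is uniformly asymptotic to $1/z$. By Cauchy's theorem its integral over $[-n,n]$ tends to $-i\pi$. So $\int_\R k(u,y)\,du=1$. If $y$ is in the support, then $k(u,y)=0$ for almost every $u\notin\mathcal I$.

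By \eqref{wfacts}, $\Psi_Z'(y)=\int k_0(u,y)\,du=1$. Taking the expectation at $y=Z$ gives $\int\lambda=1$. $\Box$

\begin{lemma}\label{l2}
(i) $N$ and $N_K$ are sublinear on $L^2$ and unchanged by adding constants. They do not increase under conditional expectation.

(ii) $N(Y)\le\sd(Y)$, with equality if and only if $Y$ is normal.

(iii) $|N_K-N|\le\epsilon_K\sd$ on $L^2$, where $\epsilon_K\to0$.

(iv) $N$ is G\^ateaux differentiable at $Y$, with gradient $\Psi_Y(Y)/N(Y)^a$. The integral defining $\Psi_Y(Y)$ converges absolutely almost surely.
\end{lemma}

\noindent Proof. (i) Each $R_\tau$ is nonnegative, convex, translation invariant and positively homogeneous of degree $p$. The $p$th root of such a functional is sublinear. The last claim is Jensen's inequality.

(ii) Let $\ell(y)=\int_0^1w(\tau)\eta_\tau(y-q_Z(\tau))\,d\tau$. This function is convex and $E\ell(Z)=\int\lambda=1$, so it is finite everywhere. By Lemma \ref{l1} and Tonelli's theorem its distributional second derivative is the constant $p$. Hence $\ell$ is a quadratic polynomial. If $EY=0$ and $EY^2=1$, then
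\[
N(Y)^p\le E\ell(Y)=E\ell(Z)=1=N(Z)^p.
\]
Equality forces $q_Y=q_Z$, and so $G=G_0$. Then $\Phi/\Phi_0$ is real on $\R$ and tends to $1$ at infinity. Reflection and Liouville's theorem give $\Phi=\Phi_0$, and so $B=B_0$. Finally, $B$ determines the law of $Y$, because
\[
\int_y^\infty(u-y)^{-a}B(u)\,du=\Gamma(1-a)\Gamma(1+a)E(Y-y)_+ .
\]

(iii) Let $EY=0$ and $EY^2=1$. The choice $b=(1-\tau)^{-1/2}$ gives
\[
R_\tau(Y)\le b^{p-2}+(1-\tau)(b^2+1)^{p/2}\le3(1-\tau)^{1-p/2}.
\]
Symmetrically, $R_\tau(Y)\le3\tau^{1-p/2}$. Also $R_\tau(Y)$ is concave in $\tau$. Hence the functions $\tau\mapsto w(\tau)R_\tau(Y)$ are equicontinuous on compact subsets of $(0,1)$ and bounded by $C\min(\tau,1-\tau)^{-p/2}$. Since $p<2$, their Riemann sums converge uniformly in $Y$.

(iv) Fix $V\in L^2$. The convex function $x\mapsto R_\tau(Y+xV)$ lies below the differentiable function $x\mapsto E\eta_\tau(Y+xV-q_Y(\tau))$ and touches it at $0$. Its derivative there is therefore $pE[V\varphi_\tau(Y-q_Y(\tau))]$. For $|x|\le1$ its difference quotients are bounded by $R_\tau(Y+V)+R_\tau(Y-V)+R_\tau(Y)$. So we may differentiate $N^p$ under the integral sign. The derivative is linear in $V$, and it is bounded because $N$ is $1$-Lipschitz by (i) and (ii).

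At $u=q_Y(\tau)$ we have $E|\varphi_\tau(Y-u)|=2(1-\tau)A(u)=2\tau B(u)$. By Jensen's inequality this is at most $2\min(\tau,1-\tau)^{1/p}R_\tau(Y)^{a/p}$, which is integrable against $w$. For bounded $V$, Fubini's theorem now identifies the derivative as $pE[V\Psi_Y(Y)]$. This determines the gradient. $\Box$

\medskip
On $\mathcal S$ define the smooth functions
\[
\Omega(s\omega(\tau))=\frac{\lambda(\tau)R_\tau(Z)}{s},\qquad
\Lambda(s\omega(\tau))=s\int_0^1w(v)\min\{(1-v)\tau,\ v(1-\tau)\}\,dv,
\]
and put $\Xi=\Omega-(1-a)\Lambda$. The function $\Lambda$ is concave, because $s\tau$ and $s(1-\tau)$ are linear coordinates on $\mathcal S$. By \eqref{basic},
\begin{equation}\label{Nint}
N(Y)^p=p\int_{\mathcal I}\Lambda(\Phi(u))\,du.
\end{equation}

\begin{lemma}\label{l3}
There is a continuous superharmonic function $U\ge\max(\Xi,0)$ on $\mathcal S$ with the following property. If $\zeta_y=(iy)^a(1+o(1))$ as $y\to\infty$, then $\pi yU(\zeta_y)\to2a/p$.
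\end{lemma}

\noindent Proof. \emph{Step 1: the normal transform.} Gaussian integration by parts gives $\Phi_0''+z\Phi_0'=a\Phi_0$. So $\Phi_0$ extends to an entire function. On $\overline\HH$ we have $\Phi_0'(z)=aE(z-Z)^{a-1}$, which has negative imaginary part. Put $M=\Phi_0'/(a\Phi_0)$. Then
\begin{equation}\label{ric}
M'=1-zM-aM^2.
\end{equation}
We expand the powers on the event $|Z|\le|z|/2$. The complement contributes an exponentially small amount. Uniformly in $\overline\HH$ as $|z|\to\infty$, this gives
\begin{equation}\label{asy}
\Phi_0(z)=z^a\Big(1-\frac{a(1-a)}{2z^2}+O(|z|^{-3})\Big),\qquad M(z)=\frac1z+O(|z|^{-3}).
\end{equation}
By \eqref{k}, for real $u$,
\begin{equation}\label{Om}
-\im M(u)=\pi Ek_0(u,Z)=\pi\,\Omega(\Phi_0(u))>0.
\end{equation}
The analytic function $1/M-z$ thus has positive imaginary part on $\R$ and vanishes at infinity. By the minimum principle,
\begin{equation}\label{nev}
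\im(1/M(z)-z)\ge0\quad\text{on }\overline\HH.
\end{equation}

Since $G_0'>0$, the smooth curve $\Phi_0(\R)$ crosses each ray of $\mathcal S$ exactly once, transversally. Let
\[
\mathcal D=\{s\omega(\tau):0<\tau<1,\ s>S_0(q_Z(\tau))\}
\]
be the part of $\mathcal S$ beyond the curve. The map $\Phi_0$ is injective on the convex set $\overline\HH$ because $\im\Phi_0'<0$, and it is proper by \eqref{asy}. Hence $\Phi_0(\HH)$ is a component of $\mathcal S\setminus\Phi_0(\R)$. By \eqref{asy} that component is $\mathcal D$.

\emph{Step 2: a harmonic function tangent to $\Xi$.} Let $H$ be the primitive of $1/\Phi_0$ on $\overline\HH$ for which $H(z)-z^{1-a}/(1-a)\to0$ at infinity. It exists by \eqref{asy}, and
\[
H(z)=\frac{z^{1-a}}{1-a}-\frac{a(1-a)}{2p}z^{-1-a}+O(|z|^{-2-a}).
\]
In particular $\im H(u)\to0$ as $u\to+\infty$, and $\im(e^{i\pi a}H(u))\to0$ as $u\to-\infty$. By \eqref{wfacts}, on the real line,
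\[
\im(1/\Phi_0)=-\pi a\,w(G_0)(1-G_0)G_0',\qquad \im(e^{i\pi a}/\Phi_0)=\pi a\,w(G_0)G_0G_0'.
\]
Integrating these two identities gives, on $\R$,
\begin{equation}\label{La}
\im(\Phi_0H)=\pi a\Big(A_0\int_{G_0}^1w(v)(1-v)\,dv+B_0\int_0^{G_0}w(v)v\,dv\Big)=\pi a\,\Lambda(\Phi_0).
\end{equation}
Define
\[
J=\frac za-M-\frac{1-a}{a}\,\Phi_0H,\qquad
U=\begin{cases}\pi^{-1}\im J\circ\Phi_0^{-1}&\text{on }\mathcal D,\\ \Xi&\text{on }\mathcal S\setminus\mathcal D.\end{cases}
\]
The expansions above give $(1-a)\Phi_0H=z-a(1-a)/(pz)+O(|z|^{-2})$. Hence
\begin{equation}\label{J}
J(z)=-\frac{2a}{p\,z}+O(|z|^{-2}).
\end{equation}
For large $y$ we have $\zeta_y\in\mathcal D$ and $\Phi_0^{-1}(\zeta_y)\sim iy$. So \eqref{J} proves the stated limit.

Let $\vartheta=s\,\partial/\partial s$ be the radial derivative on $\mathcal S$. On analytic functions of $z=\Phi_0^{-1}(\zeta)$ it acts as $(aM)^{-1}d/dz$. By \eqref{ric},
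\begin{equation}\label{euler}
\vartheta J=J+2M,\qquad (\vartheta^2-1)J=2(\vartheta+1)M=\frac2a\Big(\frac1M-z\Big).
\end{equation}
On the curve, \eqref{Om} and \eqref{La} give $\pi^{-1}\im J=\Xi$. They also give $\pi^{-1}\im\vartheta J=\Xi-2\Omega=\vartheta\Xi$ there. The two pieces of $U$ thus agree to first order along the curve, and $U$ is $C^1$ on $\mathcal S$.

\emph{Step 3: majorization.} Fix a ray and regard $f=sU$ as a function of $x=s^2$. In $\mathcal D$, by \eqref{euler} and \eqref{nev},
\[
\frac{d^2f}{dx^2}=\frac{(\vartheta^2-1)U}{4s^3}\ge0.
\]
The function $s\Xi$ is affine in $x$, and by Step 2 it is the tangent to $f$ at the curve. So $f$ is convex on the whole ray, and $U\ge\Xi$. By \eqref{J}, $f=O(s^{1-1/a})\to0$ as $s\to\infty$. A convex function that tends to zero at infinity is nonnegative. Hence $U\ge0$.

\emph{Step 4: superharmonicity.} On $\mathcal D$ the difference $U-\Xi$ is nonnegative and smooth up to the curve, where it vanishes together with its gradient. Its Laplacian on the curve is therefore nonnegative. Since $U$ is harmonic in $\mathcal D$, we get $\Delta\Xi\le0$ on the curve. By homogeneity,
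\[
s^3(\Delta\Xi)(s\omega)=(\Delta\Omega)(\omega)-(1-a)s^2(\Delta\Lambda)(\omega).
\]
This is nondecreasing in $s$ because $\Lambda$ is concave. So $\Delta\Xi\le0$ on all of $\mathcal S\setminus\mathcal D$. As $U$ is $C^1$, its distributional Laplacian has no mass on the curve. Hence $U$ is superharmonic. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t1}.} The third inequality and its equality case are Lemma \ref{l2}(ii). The second follows from Lemma \ref{l2}(iv), since $N$ is $1$-Lipschitz. For $Y=Z$ we have $\Psi_Z(y)=y$ and $N(Z)=1$, so all three are equalities. By scaling, it remains to prove the first inequality when $N(Y)=1$.

Put $j(u)=E\psi_{G(u)}(Y-u)/R_{G(u)}(Z)$, which is positive and finite almost everywhere on $\mathcal I$. The substitution $\tau=G(u)$ and \eqref{basic} give $\Psi_Y'(y)=\int_{\mathcal I}k(u,y)j(u)\,du$. By Lemma \ref{l1} and Jensen's inequality,
\begin{equation}\label{jen}
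E\frac1{\Psi_Y'(Y)}\le\int_{\mathcal I}\frac{Ek(u,Y)}{j(u)}\,du=\int_{\mathcal I}\Omega(\Phi(u))\,du.
\end{equation}
The function $U\circ\Phi$ is nonnegative and superharmonic on $\HH$, and it is continuous up to $\mathcal I$. By the minimum principle it dominates the Poisson integral of its values on $\mathcal I$:
\[
\pi y\,U(\Phi(iy))\ge\int_{\mathcal I}\frac{y^2}{u^2+y^2}\,U(\Phi(u))\,du.
\]
Letting $y\to\infty$ gives $\int_{\mathcal I}U(\Phi(u))\,du\le2a/p$. Since $\Omega\le U+(1-a)\Lambda$, formula \eqref{Nint} yields
\[
\int_{\mathcal I}\Omega(\Phi(u))\,du\le\frac{2a}p+\frac{1-a}p=1.
\]
Together with \eqref{jen}, this completes the proof. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t2}.} Let $\Psi_K$ and $\Psi_K'$ be the Riemann sums for $\Psi_\varepsilon$ and $\Psi_\varepsilon'$, so that $V_K=\|\Psi_K(\varepsilon)\|^2/(E\Psi_K'(\varepsilon))^2$. By Lemma \ref{l2}, $N_K$ is $(1+\epsilon_K)$-Lipschitz. Its gradient is $\Psi_K(\varepsilon)/N_K(\varepsilon)^a$, by the proof of part (iv). Hence $\limsup\|\Psi_K(\varepsilon)\|\le N(\varepsilon)^a$.

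For each $y$, the map $\tau\mapsto w(\tau)\psi_\tau(y-q_\varepsilon(\tau))$ is continuous into $(0,\infty]$. Fatou's lemma, Jensen's inequality and \eqref{main} give
\[
\liminf_{K\to\infty} E\Psi_K'(\varepsilon)\ge E\Psi_\varepsilon'(\varepsilon)\ge N(\varepsilon)^{a-1}.
\]
The theorem follows from these two bounds and Lemma \ref{l2}(ii). $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.} (i) We have $E\Psi'(Z)=EZ\Psi(Z)\le\|\Psi(Z)\|$, with equality exactly when $\Psi(y)$ is a multiple of $y$. This holds in the two stated cases. Conversely, suppose that $\Psi'=1$ almost everywhere. If $p>2$, Fatou's lemma gives $\Psi'(y)\to\infty$ as $y\to\infty$, a contradiction. If $p=2$, the increments of $\Psi'$ are integrals of $(2\tau-1)\nu(d\tau)$, so $\nu$ is concentrated at $1/2$.

Let $p<2$. Let $\mu$ be the image under $q_Z$ of the measure $S_0(q_Z(\tau))\nu(d\tau)/\lambda(\tau)$. Then $\int k_0(u,y)\mu(du)=1$ for almost every $y$. By \eqref{wfacts}, it suffices to show that $\mu$ is a multiple of Lebesgue measure. For $y\ge1$ and $0\le u<y$ we have $k_0(u,y)\ge c/y$, and a symmetric bound holds on the left. Hence $\mu[-y,y]=O(y)$.

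On $\im\zeta<0$, the function $\zeta\mapsto(u-\zeta)^{a-1}$ is the Poisson integral of its boundary values. So \eqref{k} and Tonelli's theorem give
\[
\int\im\frac{(u-\zeta)^{a-1}}{\Phi_0(u)}\,\mu(du)=-\pi .
\]
Differentiating, we get $\int(u-\zeta)^{a-2}\mu(du)/\Phi_0(u)=0$. Replace $\zeta$ by $\zeta-ix$ and integrate against $x^{-a}dx$ over $x>0$. The growth bound on $\mu$ justifies Fubini's theorem, and the result is
\[
\int\frac{\mu(du)}{(u-\zeta)\Phi_0(u)}=0\qquad(\im\zeta<0).
\]
By differentiation, the finite complex measure in this integral annihilates all polynomials in $1/(u-\zeta)$. These are uniformly dense among the functions analytic on $\HH$ and continuous on $\overline\HH\cup\{\infty\}$. One such function is $\Phi_0(u)/(u-\zeta)$. Thus $\int(u-\zeta)^{-2}\mu(du)=0$. So the Poisson integral of $\mu$ is constant, as required.

(ii) Here $\Psi'=(G^2+(1-G)^2)/2\in[1/4,1/2]$ and $E\Psi(\varepsilon)=0$. Hence $E\Psi'(\varepsilon)\ge1/4$ and $E\Psi(\varepsilon)^2\le\sigma^2/4$, which gives the lower bound. For sharpness, let $\varepsilon=\pm1$ with probability $\delta/2$ each and $\varepsilon=0$ otherwise. Then $\Psi$ is odd, $G(0)=1/2$, and $G(y)\to1$ for each $y>0$ as $\delta\to0$. So $E\Psi'(\varepsilon)\to1/4$ and $E\Psi(\varepsilon)^2/\sigma^2=\Psi(1)^2\to1/4$. $\Box$

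\medskip
The results of Section 3 need three more lemmas. The first is where the harmonic mean is used.

\begin{lemma}\label{l4}
Let $\varepsilon\in L^2$ be independent of $Z$, let $c>0$, and put
\[
d_c(r)=\min\{\|\varepsilon+rZ-V\|:N(V)\le c\}.
\]
If $0\le r_1<r_2$ and $d_c(r_1)>0$, then
\[
(d_c(r_2)+c)^2\ge(d_c(r_1)+c)^2+r_2^2-r_1^2.
\]
\end{lemma}

\noindent Proof. Write $Y=\varepsilon+rZ$. Replacing $V$ by $E(V\mid Y)$ shows that $d_c(r)$ depends only on the law of $Y$. So $d_c$ is even and convex, and therefore positive on $[r_1,\infty)$. Fix $r>r_1$, write $d=d_c(r)$, and let $V$ be the projection of $Y$ on the closed convex set $\{N\le c\}$. Then $N(V)=c$ and $d_c'(r)=E[Z(Y-V)]/d$. By Lemma \ref{l2}(iv) and the Lagrange multiplier rule, there is $\theta>0$ with
\[
Y=V+\theta\Psi_V(V),\qquad d=\theta\|\Psi_V(V)\|.
\]

The set where the integral defining $\Psi_V$ converges absolutely is an interval, and it carries $V$. On that interval the map $y\mapsto y+\theta\Psi_V(y)$ is increasing and locally absolutely continuous, with derivative $1+\theta\Psi_V'$ almost everywhere. Its range is $\R$, since $Y$ has a positive density. It maps null sets to null sets. So its inverse is Lipschitz and has derivative $1/(1+\theta\Psi_V'(V))$ at $Y$, almost surely.

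Gaussian integration by parts, Jensen's inequality and Theorem \ref{t1} now give
\[
d_c'(r)=\frac rd\,E\frac{\theta}{\theta+1/\Psi_V'(V)}
\ge\frac rd\,\frac{\theta}{\theta+c^{1-a}}
=\frac{r}{d+\|\Psi_V(V)\|c^{1-a}}\ge\frac r{d+c}.
\]
Integrating from $r_1$ to $r_2$ proves the lemma. $\Box$

\medskip
From now on Assumptions \ref{a1} and \ref{a2} hold and $K\to\infty$. Both estimators are equivariant and fit intercepts. So we may assume that the design matrix $\bX$ has independent standard normal entries, and that $\be$ has mean $0$ and $\sigma_T=1$. Write $|\cdot|$ for the Euclidean norm, and put
\[
\mathcal C_r=\{\bd\in\mathcal B-\bb^*:|\bd|\le r\}.
\]
On $[r_0,\infty)$ the function $\gamma$ is concave, nondecreasing and continuous. It vanishes at $r_0$, where $\mathcal C_r$ shrinks to one point.

Let $\varepsilon$ have the empirical law of $\be$ and be independent of $Z$. For $D=N$ or $D=\sd$, and $\xi\ge0$, define
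\[
D_\xi(Y)=\inf\{D(V):\|V-Y\|\le\xi\},\qquad \phi_D(r)=D_{\gamma(r)}(\varepsilon+rZ).
\]
As before, $D_\xi(Y)$ depends only on the law of $Y$. It is $1$-Lipschitz in $\xi$, and $1$-Lipschitz in that law for the Wasserstein distance $W_2$. By Lemma \ref{l2}, $N(\varepsilon+rZ)\ge\max\{r,N(\be)\}$. Hence
\begin{equation}\label{phi}
(1-\rho)\max\{r,N(\be)\}\le\phi_N(r)\le\phi_{\sd}(r)=\sqrt{1+r^2}-\gamma(r).
\end{equation}
Put $\bar r=(1+\sqrt{1+L^2})/(1-\rho)$, so that $\phi_D(\bar r)\ge\phi_D(r_0)+1$. Minima of $\phi_D$ are taken over $[r_0,\bar r]$.

We use the following form of the Gaussian min-max theorem \cite[Theorem 3]{TOH}. Let $\mathcal C\subset\R^m$ and $\mathcal U\subset\R^T$ be compact, let $F$ be continuous, and let $\mathbf g,\mathbf h$ be independent standard normal vectors. Put
\[
Q=\min_{\bd\in\mathcal C}\max_{\mathbf u\in\mathcal U}\{-\mathbf u'\bX\bd+F(\bd,\mathbf u)\},\qquad
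Q^*=\min_{\bd\in\mathcal C}\max_{\mathbf u\in\mathcal U}\{|\bd|\mathbf g'\mathbf u-|\mathbf u|\mathbf h'\bd+F(\bd,\mathbf u)\}.
\]
Then $P(Q<x)\le2P(Q^*\le x)$ for all $x$. If the sets are convex and $F$ is convex-concave, then also $P(Q>x)\le2P(Q^*\ge x)$.

\begin{lemma}\label{l5}
With probability tending to one, both estimators exist and all their versions lie within distance $\bar r$ of $\bb^*$. Uniformly over these versions,
\begin{gather*}
\phi_N(|\hat\bb-\bb^*|)=\min\phi_N+o_P(1),\qquad N_K(\hat\be)=\min\phi_N+o_P(1),\\
\phi_{\sd}(|\hat\bb^{ls}-\bb^*|)=\min\phi_{\sd}+o_P(1).
\end{gather*}
\end{lemma}

\noindent Proof. We first record two uniform approximations. Let $\hat\gamma(r)=T^{-1/2}\max_{\mathcal C_r}\mathbf h'\bd$. For $r\le\bar r$ its variance is at most $\bar r^2/T$. Both $\hat\gamma$ and $\gamma$ are monotone, and $\gamma$ is continuous with values in $[0,\bar r]$. Using a finite grid on which $\gamma$ has small increments, we get
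\begin{equation}\label{u1}
\sup_{r_0\le r\le\bar r}|\hat\gamma(r)-\gamma(r)|=o_P(1).
\end{equation}

Next, round the entries of $\be$ to multiples of a small $\alpha>0$, and group the indices by rounded value. Within each group, couple the empirical law of the $g_t$ optimally with the standard normal law. For a group of size $n$, the expected squared cost is at most $2$ and tends to $0$ as $n\to\infty$. By Chebyshev's inequality, for every $x>0$ the fraction of indices in groups of size below $n$ is at most $x^{-2}+n(2x/\alpha+3)/T$. So the total cost is $o_P(1)$.

It follows that, for all $0\le r\le\bar r$, the empirical law of $\be+r\mathbf g$ is within $2\alpha+o_P(1)$ of the law of $\varepsilon+rZ$ in $W_2$. Since $\alpha$ is arbitrary,
\begin{equation}\label{u2}
\sup_{0\le r\le\bar r,\ \xi\ge0}|D_\xi(\be+r\mathbf g)-D_\xi(\varepsilon+rZ)|=o_P(1).
\end{equation}

On $\R^T$ the functional $D$ is sublinear and at most $|\cdot|/\sqrt T$. So $D(\mathbf v)=\max_{\mathbf u\in\mathcal U}\mathbf u'\mathbf v/\sqrt T$ for a compact convex subset $\mathcal U$ of the unit ball. By the minimax theorem,
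\[
D_\xi(\mathbf v)=\max_{\mathbf u\in\mathcal U}\{\mathbf u'\mathbf v/\sqrt T-\xi|\mathbf u|\}.
\]
This formula extends $D_\xi$ to all real $\xi$ as a nonincreasing, $1$-Lipschitz function of $\xi$.

Apply the min-max theorem on $\mathcal C_{\bar r}\times\mathcal U$ with $F=\mathbf u'\be-\sqrt T\phi_D(|\bd|)$. By \eqref{u1} and \eqref{u2},
\[
Q^*/\sqrt T\ge\inf_{r_0\le r\le\bar r}\{D_{\hat\gamma(r)}(\be+r\mathbf g)-\phi_D(r)\}=o_P(1).
\]
Therefore
\begin{equation}\label{low}
D(\be-\bX\bd)\ge\phi_D(|\bd|)-o_P(1)\quad\text{uniformly on }\mathcal C_{\bar r}.
\end{equation}

Now take $F=\mathbf u'\be$. Let $r$ minimize $\phi_D$, and let $\bd$ attain $\hat\gamma(r)$. Then
\[
Q^*/\sqrt T\le D_{\hat\gamma(r)}(\be+|\bd|\mathbf g)=D_{\gamma(r)}(\varepsilon+|\bd|Z)+o_P(1)\le\phi_D(r)+o_P(1).
\]
The last step holds because $x\mapsto D_\xi(\varepsilon+xZ)$ is even and convex, and $|\bd|\le r$. The convex part of the min-max theorem gives
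\begin{equation}\label{up}
\min_{\bd\in\mathcal C_{\bar r}}D(\be-\bX\bd)\le\min\phi_D+o_P(1).
\end{equation}

By the Chevet--Gordon inequality \cite{Go}, $E\max_{\mathcal C_{\bar r}}|\bX\bd|\le\sqrt T(\bar r+\gamma(\bar r))$. So Lemma \ref{l2}(iii) allows us to replace $N$ by $N_K$ on the left of \eqref{low} and \eqref{up}. This proves the three expansions for the minimizers over $\mathcal C_{\bar r}$. Since $\phi_D(\bar r)\ge\min\phi_D+1$, with probability tending to one none of these minimizers has norm $\bar r$. By convexity they are then exactly the minimizers over $\mathcal B-\bb^*$. $\Box$

\begin{lemma}\label{l6}
Let $r_0\le r_1<r_2\le\bar r$ and $c=\phi_N(r_1)$, and put
\[
\chi=\sqrt{(\gamma(r_1)+c)^2+r_2^2-r_1^2}-c-\gamma(r_2).
\]
If $\chi>0$, then
\[
\phi_N(r_2)-\phi_N(r_1)\ge\frac{(1-\rho)r_1\chi}{2\sqrt{1+\bar r^2}}.
\]
\end{lemma}

\noindent Proof. Let $0<c'<c$, and define $\chi'$ as $\chi$ with $c'$ in place of $c$. Take $c'$ so close to $c$ that $\chi'>0$. The definition of $c$ gives $d_{c'}(r_1)>\gamma(r_1)\ge0$. By Lemma \ref{l4}, $d_{c'}(r_2)\ge\gamma(r_2)+\chi'$.

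Suppose that $\|V-\varepsilon-r_2Z\|\le\gamma(r_2)$. Then $V$ is at distance at least $\chi'$ from the set $\{N\le c'\}$, which contains $c'V/N(V)$. Hence $\|V\|(1-c'/N(V))\ge\chi'$. Since $\|V\|\le2\sqrt{1+\bar r^2}$,
\[
N(V)\ge c'\Big(1+\frac{\chi'}{2\sqrt{1+\bar r^2}}\Big).
\]
Take the infimum over $V$, let $c'\uparrow c$, and use $c\ge(1-\rho)r_1$ from \eqref{phi}. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t4}.} By \eqref{phi} and the concavity of $\gamma$, the function $\phi_{\sd}$ is strongly convex on $[r_0,\bar r]$ with modulus $\mu_0=(1+\bar r^2)^{-3/2}$. Let $r^{ls}$ be its minimizer. By Lemma \ref{l5},
\begin{equation}\label{ls}
|\hat\bb^{ls}-\bb^*|=r^{ls}+o_P(1).
\end{equation}
Fix $\alpha>0$. Suppose that $r^{ls}+2\alpha\le r_2\le\bar r$, and put $r_1=r_2-\alpha\ge\alpha$. By \eqref{phi}, $\gamma(r_1)+\phi_N(r_1)\le\sqrt{1+r_1^2}$. The function $x\mapsto\sqrt{x^2+r_2^2-r_1^2}-x$ is decreasing. So the quantity $\chi$ of Lemma \ref{l6} satisfies
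\[
\chi\ge\sqrt{1+r_2^2}-\sqrt{1+r_1^2}+\gamma(r_1)-\gamma(r_2)=\phi_{\sd}(r_2)-\phi_{\sd}(r_1)\ge\mu_0\alpha^2.
\]
Thus $\phi_N(r_2)-\min\phi_N$ is at least a positive constant that depends only on $\alpha$, $L$ and $\rho$. By Lemma \ref{l5}, $|\hat\bb-\bb^*|<r^{ls}+2\alpha$ with probability tending to one. With \eqref{ls}, this proves the theorem. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t5}.} Here $r_0=0$ and $\gamma(r)=vr$, where $v=E|\mathbf h|/\sqrt T\to\sqrt\kappa$. So Assumption \ref{a2} holds for large $T$, and $\phi_N$ is $2$-Lipschitz.

(i) Fix $\alpha>0$. Suppose that $r_2\le\bar r$ satisfies $(1-v^2)r_2\ge v\phi_N(r_2)+4\alpha$. Put $r_1=r_2-\alpha\ge3\alpha$ and $c=\phi_N(r_1)$. Then $(1-v^2)r_1\ge vc$, and
\[
(vr_1+c)^2+r_2^2-r_1^2-(vr_2+c)^2=\alpha\{(1-v^2)(r_1+r_2)-2vc\}\ge(1-v^2)\alpha^2.
\]
So $\chi$ is bounded away from zero. By Lemma \ref{l6}, so is $\phi_N(r_2)-\min\phi_N$. Lemma \ref{l5} therefore gives
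\begin{equation}\label{fin}
|\hat\bb-\bb^*|\le\frac{v}{1-v^2}\min\phi_N+o_P(1)=\frac{\sqrt\kappa}{1-\kappa}N_K(\hat\be)+o_P(1).
\end{equation}

(ii) Condition on the errors. The minimizer of $\phi_{\sd}$ is $r^{ls}=v/\sqrt{1-v^2}$. For $Y=\varepsilon+r^{ls}Z$ we have $\gamma(r^{ls})=v^2\|Y\|$. The choice $V=(1-v^2)Y$ gives
\[
\min\phi_N\le(1-v^2)N(Y)=\sqrt{1-v^2}\;N\big(\sqrt{1-v^2}\,\varepsilon+vZ\big).
\]
By \eqref{fin} and \eqref{ls}, the ratio of the two estimation errors is at most $N(\sqrt{1-v^2}\,\varepsilon+vZ)+o_P(1)$. Here $\varepsilon$ has the standardized empirical law of the errors, which converges almost surely in $W_2$ to the standardized error law. As $N$ is Lipschitz, the stated bound follows.

Finally, $\sqrt{1-\kappa}\,\varepsilon/\sigma+\sqrt\kappa Z$ has variance one. Its characteristic function shows that it is normal only if the error is normal. Lemma \ref{l2}(ii) gives strictness. $\Box$

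\section{Conclusion}
For $1<p<2$, the weights \eqref{w} give CLpQR the guarantee known for normal scores, with a differentiable objective. They do not depend on the error law, its scale or the dimension. For Gaussian designs the guarantee persists in proportional dimension and under the convex constraints of Assumption \ref{a2}, for an arbitrary error vector.

Several cases are not covered. These are non-Gaussian designs in high dimensions, constraints chosen from the data such as the adaptive Lasso, and a relative-error comparison when the dimension grows but the risk tends to zero. We have also not determined the worst-case efficiency of the equally weighted estimator for $1<p<2$.

\end{document}
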